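# The Minimax Regret of Active Learning with Single-Use Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax regret of pool-based active learning when it is posed as prediction with expert advice. In this game the learner labels $b$ of $n$ points in each of $T$ rounds, and a point stops being an expert once it is selected. We show that this removal changes the regret rate. For a fixed labeled fraction $\alpha=bT/n$, the minimax regret against the best point left unlabeled is $(c(\alpha)+o(1))\sqrt T$, uniformly in the batch size, where
$$
c(\alpha)=\frac12\min_{z\in\mathbb R}\left\{\frac{\varphi(z)}{\alpha\,(1-\Phi(z))}-z\right\}
$$
and $\varphi,\Phi$ are the standard normal density and distribution function. The usual factor $\sqrt{\log n}$ is absent. Asymptotically optimal strategies for both players come from one solution of Burgers' equation. A second algorithm competes with every point at every time, including points that are later labeled, and attains the optimal rate $\sqrt{T\ln(e/\alpha)}$. Neither algorithm needs an assumption on its sampling probabilities.

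## 1 Introduction

Labels are often the most expensive part of training a model. *Active learning* reduces this cost by scoring the points of an unlabeled pool, querying a batch of informative ones, retraining, and scoring again. The scores change between rounds, both because the model learns and because training is noisy.

Baykal et al. [1] proposed to handle these changes by regret minimization. Each point is an expert whose loss is one minus its informativeness, and it goes to sleep when it is labeled. Their analysis uses a general reduction for sleeping experts, which ignores the reason an expert sleeps. The resulting bounds grow with $\log n$. For batches of size $b$, they also assume that no sampling probability exceeds $1/b$. The authors observe that a point with a large probability soon leaves the pool, and they leave the removal of this assumption open.

In this paper, we ask *how much it is worth to the learner that its own choice removes an expert*. A selection now has two effects: it incurs a loss, and it eliminates a competitor. The adversary can respond by assigning high losses to the points that the learner most wants to eliminate. We find the equilibrium of this trade-off. Our contributions are:

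1. The asymptotic value of the game, with its exact constant, for every labeled fraction and batch size. An efficient algorithm is matched by an explicit adversary.
2. An algorithm whose regret to all points at all times is $\sqrt{(T/2)\ln(n/bT)}+O(\sqrt T+\ln(n/bT))$, with no assumption on its probabilities.
3. A proof that exponential weights loses a factor of $\sqrt{\log n}$ in this game for every fixed learning rate.

## 2 Background & Problem Formulation

Fix positive integers with $n>bT$, and let $\mathcal A_1=[n]$. In round $t$, the learner chooses a batch $\mathcal S_t\subset\mathcal A_t$ of size $b$, and the adversary chooses losses $\ell_t\in[0,1]^{\mathcal A_t}$. Both may randomize and use the past, and their choices are conditionally independent given the past. Both choices are then revealed, and $\mathcal A_{t+1}=\mathcal A_t\setminus\mathcal S_t$.

**Regret.** As in [1], we compare the average loss of a batch with the loss of a point while that point is available:
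$$
R_{t,i}=\sum_{\tau\le t}\Big(\frac1b\sum_{j\in\mathcal S_\tau}\ell_{\tau,j}-\ell_{\tau,i}\Big)\mathbf 1\{i\in\mathcal A_\tau\}.
$$
We study two minimax values, with the infimum over learners and the supremum over adversaries:
$$
\mathrm{Val}=\inf\sup\ \mathbb E\max_{i\in\mathcal A_{T+1}}R_{T,i},
\qquad
\mathrm{Val}^*=\inf\sup\ \mathbb E\max_{t\le T,\ i\in[n]}R_{t,i}.
$$
The first is the regret to the most informative point that was never queried. The second is the largest regret to any point at any time. Constant losses show that $\mathrm{Val}\ge0$, and clearly $\mathrm{Val}\le\mathrm{Val}^*$.

Without removal, these benchmarks would be unattainable for $b\ge2$. If one point always had loss $0$ and all others had loss $1$, every batch would incur regret at least $1/2$.

**Notation.** Let $\alpha=bT/n$, $H=n/b$ and $\Lambda=\ln(eH)$. Note that $T<H$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, which may change between occurrences.

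At the start of a round, $s$ is the number of rounds remaining, including the current one, and $\mathcal A$ is the pool. Summing over completed rounds, define
$$
y_i=\sum_\tau\Big(\frac12-\ell_{\tau,i}\Big),\qquad
Y=\sum_\tau\Big(\frac1b\sum_{j\in\mathcal S_\tau}\ell_{\tau,j}-\frac12\Big).
$$
The current regret to $i\in\mathcal A$ is $Y+y_i$. A superscript $+$ denotes a value after the round. Writing $\epsilon_i=\frac12-\ell_i$, we have $y_i^+=y_i+\epsilon_i$ and $Y^+=Y-\frac1b\sum_{i\in\mathcal S}\epsilon_i$.

## 3 Method

### 3.1 Background

For $b=1$, the standard analysis of exponential weights [2] gives $\mathrm{Val}\le\sqrt{(T/2)\ln n}$. Algorithms for sleeping experts [3, 4] have the same worst-case dependence on $n$. Dying experts [5] also leave permanently, but there the environment removes them and the comparator is a ranking.

A logarithm of a ratio appears in quantile bounds, where regret to the best $\varepsilon$-fraction of experts is of order $\sqrt{T\ln(e/\varepsilon)}$ [6, 7]. Those bounds do not control the best individual expert. In the classical game, explicit asymptotic values have been found for up to five experts [8, 9]. We follow that literature in deriving strategies from a differential equation [10, 11].

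A single point in our game resembles the Big Match of Blackwell and Ferguson [12], in which one player has an irreversible action. Flesch et al. [13] connect such games to online learning. Our game couples $n$ irreversible decisions through a budget, which we enforce by implicit normalization [14]. Our second algorithm uses a barrier potential, an idea from spectral sparsification [15] that Bansal and Spencer [16] used to remove a logarithm in online vector balancing.

### 3.2 Hazard

We first explain where the algorithm comes from. Fix a threshold $B$, and assign a potential $u(x,s)$ to a point at position $x=y_i-B$. If the point is selected, the learner pays $-\epsilon$ and the potential disappears. A selection probability $\rho$ makes the adversary indifferent when
$$
-\rho\epsilon+(1-\rho)\,u(x+\epsilon,s-1)=u(x,s)\qquad\text{for }\epsilon=\pm\tfrac12 .
$$
A formal expansion gives $\rho=u_x$ and Burgers' equation $u_s=\frac18u_{xx}-uu_x$. The nonlinear term is the effect of removal. The Cole–Hopf transformation [17] supplies the solution
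$$
u(x,s)=\frac{1}{2\sqrt s}\,m\Big(\frac{2x}{\sqrt s}\Big),\qquad m(z)=\frac{\varphi(z)}{1-\Phi(z)} .
$$
Here $m$ is the Gaussian hazard rate. Its derivative increases strictly from $0$ to $1$.

> **Algorithm 1: Hazard**
>
> While $s>\lceil\Lambda\rceil$ rounds remain:
> 1. Find $B$ with $\sum_{i\in\mathcal A}m'\big(2(y_i-B)/\sqrt s\big)=bs$.
> 2. Set $\rho_i=m'\big(2(y_i-B)/\sqrt s\big)/s$.
> 3. Label a random batch with inclusion probabilities $\rho_i$, and update $y$.
>
> Then sort the pool once by decreasing $y_i$, and spend the remaining rounds labeling in that order.

The threshold exists and is unique because $|\mathcal A|>bs$. Every $\rho_i$ is less than $1/s$, so no capping is needed.

### 3.3 Barrier

Hazard may let the regret to a point grow before labeling it. To control $\mathrm{Val}^*$, we use a potential that forces selection near the threshold. Let
$$
\lambda=\ln(e/\alpha),\qquad \eta=\sqrt{8\lambda/T},\qquad w(x)=\frac{64\,\eta}{e^{-\eta x}-1}\quad\text{for }x\le x_0,
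$$
where $x_0<0$ is the point at which this expression has derivative $1$. Extend $w$ linearly, with slope $1$, to $x>x_0$.

> **Algorithm 2: Barrier**
>
> In each round:
> 1. Find $B$ with $\sum_{i\in\mathcal A}w'(y_i-B)=b$.
> 2. Label a random batch with inclusion probabilities $\rho_i=w'(y_i-B)$, and update $y$.

### 3.4 Back to Active Learning

Both algorithms store one number per point and solve one monotone scalar equation per round. Since $\rho_i\in[0,1]$ and $\sum_i\rho_i=b$, dependent rounding [18] draws exactly $b$ points with these marginals in $O(n)$ time. Our proofs use only the marginals.

In [1], the conditional mean $\mu_t$ of $\ell_t$ represents the scores of an infinite ensemble. By conditional independence,
$$
\mathbb E R_{T,i}=\mathbb E\sum_t\big(\langle\rho_t,\mu_t\rangle/b-\mu_{t,i}\big)\mathbf 1\{i\in\mathcal A_t\}.
$$
Thus, for Barrier, the batch pseudoregret of [1] against any fixed batch is at most $b$ times the upper bound in Theorem 3 below.

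## 4 Analysis

This section states the guarantees and explains the main steps. Full proofs are in Appendix A.

### 4.1 Points Left Unlabeled

Both bounds on $\mathrm{Val}$ rest on one estimate. Define $\omega(z)=(1+z_-)^3e^{-z_-^2/2}$.

**Lemma 1 (Equalization).** *Let $s\ge2$, $x\in\mathbb R$ and $\epsilon=\pm\frac12$. Write $z=2x/\sqrt s$, $u=u(x,s)$ and $\rho=m'(z)/s$. If $x\ge-s$, then*
$$
u(x+\epsilon,s-1)=\frac{u+\rho\epsilon}{1-\rho}+O\Big(\frac{\omega(z)}{s^2}\Big),\tag{1}
$$
$$
m'\Big(\frac{2(x+\epsilon)}{\sqrt{s-1}}\Big)=m'(z)+\frac{2m''(z)}{\sqrt s}(\epsilon+u)+O\Big(\frac{\omega(z)}s\Big).\tag{2}
$$
*If $x<-s$, then (1) holds with error $O(e^{-s})$.*

For the learner, (1) says that both extreme losses have nearly the same effect. For the adversary, it suggests a Bernoulli loss with mean $\frac12+u$. Then $\mathbb E\epsilon=-u$, and the main term of (1) has mean $u$. Selecting a point therefore costs as much as keeping it, so every batch is about equally good.

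**Theorem 2 (Minimax Regret).** *For all $n>bT$,*
$$
c(\alpha)\sqrt T-C\big(T^{1/4}\Lambda^{3/4}+\Lambda^2\big)\ \le\ \mathrm{Val}\ \le\ c(\alpha)\sqrt T+C\Lambda^2 .
$$
*Hazard attains the upper bound.*

Since $\Lambda=\ln(eT/\alpha)$, both errors are $o(\sqrt T)$ for fixed $\alpha$, however large $b$ is. The lower bound is the harder direction, because the learner can move the threshold through its choices. We bound the cumulative cost of these movements, and then finish with a deterministic adversary.

### 4.2 All Points at All Times

**Theorem 3 (Sleeping Regret).** *For all $n>bT$, Barrier guarantees*
$$
\mathbb E\max_{t,i}R_{t,i}\le\sqrt{\frac T2\ln\frac1\alpha}+C\Big(\sqrt T+\ln\frac1\alpha\Big).
$$
*Moreover, there is an absolute constant $C_0$ such that, whenever $T\ge C_0\Lambda^4$,*
$$
\mathrm{Val}^*=\sqrt{\frac T2\ln\frac1\alpha}+O(\sqrt T)
\qquad\text{and}\qquad
\mathrm{Val}^*=\Theta\Big(\sqrt{T\ln\frac e\alpha}\Big).
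$$

In the classical bound $\sqrt{(T/2)\ln n}$, the number of experts is thus replaced by the number of points per label.

## 5 Results

### 5.1 Values of the Constant

The table evaluates the formula for $c$ numerically.

| Labeled fraction $\alpha$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $c(\alpha)$ | 1.71 | 1.27 | 1.03 | 0.76 | 0.32 |

The constant is $\sqrt{\frac12\ln(1/\alpha)}+O(1)$ for small $\alpha$ and tends to $0$ as $\alpha\to1$ (Lemma 5).

### 5.2 Comparison to Exponential Weights

A sharper analysis of the standard algorithm could not give these rates. Exponential weights selects $i\in\mathcal A$ with probability proportional to $e^{\eta y_i}$.

**Proposition 4 (Separation).** *Let $b=1$ and $n=4T$, with $T$ even and sufficiently large. For every fixed learning rate $\eta\ge0$, which may depend on $T$, there is a deterministic loss sequence on which exponential weights has*
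$$
\mathbb E\max_{i\in\mathcal A_{T+1}}R_{T,i}\ge\sqrt{T\ln T}\,/\,C .
$$

With the same parameters, both of our algorithms have regret $O(\sqrt T)$.

## 6 Conclusion

Active learning differs from general sleeping-experts problems because the learner decides which experts sleep. We showed that this makes the regret constant a function of the labeled fraction alone, and we computed that function for the points left unlabeled. The same mechanism lets a whole batch compete with each individual point, with no assumption on the sampling probabilities.

## A Analysis

We first collect properties of $m$ and prove Lemma 1. We then prove the two halves of Theorem 2, followed by Theorem 3 and Proposition 4.

### A.1 Properties of the Hazard Rate

Differentiation gives $m'=m(m-z)$, and hence
$$
m''=2mm'-m-zm'.\tag{3}
$$
We use Sampford's inequalities [19], which state that $0<m'<1$ and $m''>0$ on $\mathbb R$.

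**Lemma 5 (Hazard Rate Estimates).**

*(a) We have $z_+<m\le z_++1$. For $z\le0$, $m\le2\varphi$. For $z>0$, $m\le z+1/z$ and $1-m'\le C/z^2$.*

*(b) On $\mathbb R$, we have $(1-m')m\le C$, $\ (m'')^2\le Cm'$, $\ \omega\le C(1+z_-^2)m'$, and*
$$
m'+|m'''|+(|z|+m)m''+|m-zm'|+\frac{z^2m''}{1+z_-}\le C\omega .
$$

*(c) If at most $n$ numbers $z_i$ satisfy $\sum_im'(z_i)=bs$ with $s\ge1$, then $\sum_i\omega(z_i)\le Cbs\Lambda$.*

*(d) The function $c$ is positive and decreasing. It satisfies $c(\alpha)\le\sqrt{1-\alpha}/\alpha$ and $c(\alpha)=\sqrt{\frac12\ln(1/\alpha)}+O(1)$.*

*Proof.* The bounds on $m$ in (a) follow from its definition, from $m(0)<1$, and from $0<m'=m(m-z)<1$.

As $z\to-\infty$, we have $m^{(k)}(z)\sim|z|^k\varphi(z)$. As $z\to+\infty$, the Gaussian tail expansion gives a full asymptotic series $m(z)=z+z^{-1}-2z^{-3}+\cdots$. Every derivative of $m$ is a polynomial in $m$ and $z$, so it too has such a series, which must be the termwise derivative. Thus
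$$
m'=1-z^{-2}+O(z^{-4}),\qquad m''=O(z^{-3}),\qquad m'''=O(z^{-4}).
$$
These asymptotics give the rest of (a) and (b) for large $|z|$. Continuity and positivity give them on bounded sets.

For (c), terms with $z_i\ge-2\sqrt\Lambda$ satisfy $\omega(z_i)\le C\Lambda m'(z_i)$. Every other term is at most $Ce^{-z_i^2/4}\le C/H$, so these sum to at most $Cb$.

For (d), the function $m(z)/\alpha-z$ is positive, convex and coercive in $z$, and decreasing in $\alpha$. Substituting $m\le z+1/z$ and minimizing over $z>0$ gives the first bound. Now let $L=\sqrt{2\ln(1/\alpha)}$. Since $m(-L)\le2\varphi(L)\le\alpha$, we have $2c(\alpha)\le L+1$. If $L\ge\sqrt{2\pi}$, then $m'(-L)\ge L\varphi(L)\ge\alpha$. The minimizer is then at most $-L$, so $2c(\alpha)\ge L$. For smaller $L$, positivity suffices. ∎

### A.2 Proof of Lemma 1

Let $v(x,s)=s\,u(x,s)$ and $q=v_x=m'(z)$. Direct computation gives
$$
v_{xx}=\frac{2m''}{\sqrt s},\qquad v_s=\frac{m-zm'}{4\sqrt s},
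$$
$$
v_{xxx}=\frac{4m'''}{s},\qquad v_{xs}=-\frac{zm''}{2s},\qquad v_{ss}=\frac{z^2m''-(m-zm')}{8s^{3/2}} .
$$
By (3), $v_s=\frac18v_{xx}+(1-q)u$.

Suppose $x\ge-s$. Take $(\tilde x,\tilde s)$ in the box $[x-\frac12,x+\frac12]\times[s-1,s]$, and put $\tilde z=2\tilde x/\sqrt{\tilde s}$. Then $\tilde z_-\le C\sqrt s$. We also have $\omega(\tilde z)\le C\omega(z)$. For $x\le0$, this holds because $|z|\le2\sqrt s$ and $|\tilde z-z|\le C/\sqrt s$. For $x>0$, it holds because $\omega(z)=1$ and $\omega$ is bounded.

Lemma 5(b) therefore bounds $|v_{xxx}|+|v_{xs}|+|v_{ss}|$ by $C\omega(z)/s$ throughout the box. Since $\epsilon^2=\frac14$, Taylor's theorem yields
$$
v(x+\epsilon,s-1)=v+q\epsilon-(1-q)u+O(\omega(z)/s).
$$
On the other hand, $\rho=q/s$ gives the exact identity
$$
(s-1)\frac{u+\rho\epsilon}{1-\rho}=v+q\epsilon-(1-q)u-\frac{q(1-q)(u+\epsilon)}{s-q}.
$$
The last term is $O(\omega(z)/s)$, because $(1-q)u\le C$ and $q\le C\omega(z)$. Subtracting and dividing by $s-1$ proves (1).

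The same derivative bounds give $v_x(x+\epsilon,s-1)=q+v_{xx}\epsilon+O(\omega(z)/s)$. Since $v_{xx}u=mm''/s=O(\omega(z)/s)$, this proves (2).

Finally, suppose $x<-s$. Both $z$ and $2(x+\epsilon)/\sqrt{s-1}$ are then at most $-2\sqrt s$. Hence $u$, $\rho$ and $u(x+\epsilon,s-1)$ are all $O(e^{-s})$, while $1-\rho\ge\frac12$. ∎

### A.3 Proof of Theorem 2: Upper Bound

For a state with $s\ge1$ rounds remaining, define
$$
F(\beta)=\beta+\frac1b\sum_{i\in\mathcal A}u(y_i-\beta,s),\qquad U=Y+\min_\beta F(\beta).
$$
The function $F$ is strictly convex, and its minimizer is the threshold $B$ of Algorithm 1. Initially $Y=0$ and $y=0$, so the substitution $z=-2\beta/\sqrt T$ gives $U=c(\alpha)\sqrt T$. We write $x_i=y_i-B$, $z_i=2x_i/\sqrt s$ and $u_i=u(x_i,s)$.

Let $s_0=\lceil\Lambda\rceil$. If $T\le s_0$, the trivial bound $T$ suffices. Otherwise, consider a round with $s>s_0$, and condition on the past and the current losses. Evaluating $F^+$ at the old threshold gives
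$$
\mathbb EU^+\le Y+B+\frac1b\sum_{i\in\mathcal A}\big[-\rho_i\epsilon_i+(1-\rho_i)u(x_i+\epsilon_i,s-1)\big].
$$
Each bracket is convex in $\epsilon_i$, so it is largest at $\epsilon_i=\pm\frac12$. Lemmas 1 and 5(c) then give
$$
\mathbb EU^+\le U+C\Lambda/s+CHe^{-s}.
$$
Summing over $s>s_0$, we have $\mathbb EU\le c(\alpha)\sqrt T+C\Lambda^2$ when $s_0$ rounds remain.

At that time, let $a$ be the $(bs_0+1)$-th largest $y_i$ in the pool. Since $u(x,s)\ge x_+/s$, we have $F(\beta)\ge\beta+(a-\beta)_+\ge a$ for all $\beta$. Every point that Hazard will leave unlabeled therefore has current regret at most $Y+a\le U$. The remaining rounds add at most $s_0$. ∎

### A.4 Proof of Theorem 2: Lower Bound

We keep the definitions of $F,U,B,x_i,z_i,u_i$, now for an arbitrary learner. Set
$$
D=H-T,\qquad M=1+\sqrt{48T\Lambda},\qquad s_1=\big\lceil C_1\sqrt{T\Lambda}\,\big\rceil .
$$
The absolute constants $C_1$ and $D_0$ are chosen in Step 2.

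If $D<D_0$, Lemma 5(d) gives $c(\alpha)\sqrt T\le\sqrt{D(1+D)}\le C$. If $T\le s_1$, then $T\le C\Lambda$, and the same lemma gives $c(\alpha)\sqrt T\le C\Lambda$. In both cases the claim follows from $\mathrm{Val}\ge0$. We therefore assume $D\ge D_0$ and $T>s_1$.

**The adversary.** Partition the points into $\lceil H\rceil$ groups of size at most $b$. While $s>s_1$, all remaining members of a group receive the same loss. It is Bernoulli with mean $\min\{1,\frac12+u_i\}$, independently across groups. The last $s_1$ rounds are described in Step 5.

**Step 1: The pool stays narrow.** Call $\max_{\mathcal A}y_i-\min_{\mathcal A}y_i$ the *width*. Let $\mathcal E$ be the event that the width is at most $M$ in every state with $s\ge s_1$.

Consider the difference between the $y$-values of two nonempty groups. It changes by at most $1$ per round. Since $u$ is increasing in $x$, its conditional drift is nonpositive whenever it is positive. Suppose it exceeds $M$. Starting one round after the last time it was nonpositive, its martingale increments must then sum to more than $M-1$.

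These increments are bounded by $2$ in absolute value, and we set them to zero once either group is empty. Azuma's inequality and a union bound over pairs of groups and time intervals give
$$
\Pr(\mathcal E^c)\le4H^4e^{-(M-1)^2/(8T)}\le1/T .
$$
Let $\sigma$ be the first state in which the width exceeds $M$ or $s=s_1$. The width is at most $M+1$ up to and including $\sigma$.

**Step 2: The threshold stays near the pool.** The pool has $b(s+D)$ points, so the average of $m'(z_i)$ is $s/(s+D)$. The lowest point therefore satisfies $1-m'(z_i)\ge D/(s+D)$, and Lemma 5(a) gives $x_i\le C(\sqrt s+s/\sqrt D)$ for this point. The highest point satisfies $m'(z_i)\ge1/H$, and Lemma 5(b) gives $x_i\ge-C\sqrt{s\Lambda}$ for this point.

Hence, up to and including $\sigma$, every $i\in\mathcal A$ satisfies
$$
|x_i|\le M+1+C\sqrt{T\Lambda}+Cs/\sqrt D\le s/4,\tag{4}
$$
where we choose $D_0$ and $C_1$ large enough for the last inequality. In particular, $s_1\ge4(M+1)$ and $u_i\le(x_i)_+/s+1/(2\sqrt s)\le\frac12$. The Bernoulli means are therefore not truncated, and $\mathbb E\epsilon_i=-u_i$.

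**Step 3: One round.** Consider a round starting before $\sigma$, and condition on the past and the batch $\mathcal S$. Each selected point adds $u_i/b$ to $Y$ in expectation. By (1), each other point has expected new potential $u_i+O(\omega(z_i)/s^2)$. Lemma 5(c) gives
$$
\mathbb E\,[Y^++F^+(B)]\ge U-C\Lambda/s.\tag{5}
$$
We must also pay for moving the threshold. Let $g=(F^+)'(B)$. By convexity,
$$
F^+(B^+)\ge F^+(B)-|g|\,|B^+-B|.\tag{6}
$$
From $\sum_im'(z_i)=bs$, equation (2) and Lemma 5(c), we obtain
$$
b(s-1)\,g=-\sum_{i\in\mathcal S}\big(1-m'(z_i)\big)-Z+O(b\Lambda),
\qquad
Z=\sum_{i\in\mathcal A\setminus\mathcal S}\frac{2m''(z_i)}{\sqrt s}(\epsilon_i+u_i).
$$
The first sum lies in $[0,b]$. The variable $Z$ is a sum of independent centered contributions, one per group. By Cauchy–Schwarz and Lemma 5(b), their squared ranges sum to at most
$$
\frac{4b}{s}\sum_i m''(z_i)^2\le Cb^2 .
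$$
Hoeffding's inequality gives $\Pr(|Z|>br)\le2e^{-r^2/C}$, and hence $\mathbb E(|Z|-b\Lambda)_+\le Cb/H$.

Applying (4) to a surviving point before and after the round shows that $|B^+-B|\le s$. Thus
$$
|g|\,|B^+-B|\le\frac{C\Lambda}{s}|B^+-B|+\frac Cb(|Z|-b\Lambda)_+ .
$$
Combining this with (5) and (6),
$$
\mathbb EU^+\ge U-\frac{C\Lambda}s\big(1+\mathbb E|B^+-B|\big)-\frac CH.\tag{7}
$$

**Step 4: Total movement of the threshold.** By (4),
$$
\frac{x_i+\epsilon_i+1}{\sqrt{s-1}}\ge\frac{x_i+1/2}{\sqrt{s-1}}\ge\frac{x_i}{\sqrt s},
$$
where the second inequality uses $|x_i|(1-\sqrt{1-1/s})\le|x_i|/s\le\frac14$. Since $m'$ is increasing and less than $1$,
$$
\sum_{i\in\mathcal A\setminus\mathcal S}m'\Big(\frac{2(y_i^+-(B-1))}{\sqrt{s-1}}\Big)\ge\sum_{i\in\mathcal A\setminus\mathcal S}m'(z_i)\ge b(s-1).
$$
It follows that $B^+\ge B-1$, so $|B^+-B|\le(B^+-B)+2$.

Now fix an integer $k$ and consider the rounds before $\sigma$ with $k<s\le2k$. A point that survives them moves by at most $k/2$. By (4), it is within $k/2$ of the threshold at both ends. The increments $B^+-B$ therefore sum to at most $3k/2$, and the quantities $|B^+-B|/s$ sum to at most $7/2$.

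There are $O(\Lambda)$ dyadic ranges of $s$. Summing (7) up to the bounded stopping time $\sigma$ gives
$$
\mathbb EU_\sigma\ge c(\alpha)\sqrt T-C\Lambda^2.\tag{8}
$$

**Step 5: The final rounds.** On $\mathcal E^c$, the adversary plays arbitrarily in the last $s_1$ rounds. On $\mathcal E$, with $s\le s_1$ rounds remaining, let $a$ be the $(bs+1)$-th largest $y_i$ in the pool. The adversary plays
$$
\ell_i=\frac12+\frac{(y_i-a)_+}{s+1}.
$$
This leaves points below $a$ in place and multiplies each excess $(y_i-a)_+$ by $s/(s+1)$. At least $b(s-1)+1$ surviving points remain at or above $a$, so $a^+\ge a$. Consequently $\max_i(y_i-a)_+/(s+1)$ never increases. It starts at most $M/(s_1+1)\le\frac12$, so the losses lie in $[0,1]$.

We claim that
$$
P=Y+a+\frac1{b(s+1)}\sum_{i\in\mathcal A}(y_i-a)_+
$$
never decreases. At most $bs$ points lie strictly above $a$ after the round. The function $\beta\mapsto\beta+\frac1{bs}\sum_{i\in\mathcal A^+}(y_i^+-\beta)_+$ is therefore nondecreasing for $\beta\ge a$. This gives
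$$
P^+\ge Y^++a+\frac1{b(s+1)}\sum_{i\in\mathcal A\setminus\mathcal S}(y_i-a)_+=P .
$$
At $s=0$, the quantity $P$ equals the final regret $\max_{i\in\mathcal A_{T+1}}R_{T,i}$.

**Step 6: Combining the phases.** Since $0<u_x<1/s$ and $u(-\sqrt{s\Lambda},s)\le1/H$, every real $\beta$ satisfies
$$
U\le Y+F(\beta+\sqrt{s\Lambda})\le Y+\beta+\sqrt{s\Lambda}+1+\frac1{bs}\sum_{i\in\mathcal A}(y_i-\beta)_+ .\tag{9}
$$
On $\mathcal E$, take $s=s_1$ and $\beta=a$. The sum has at most $bs_1$ nonzero terms, each at most $M$. Replacing its coefficient by $1/(b(s_1+1))$ thus costs at most $1$, and $U_\sigma\le P+\sqrt{s_1\Lambda}+2$.

On $\mathcal E^c$, taking $\beta=\max_iy_i$ in (9) gives $U_\sigma\le3T$, while the final regret is at least $-T$. By (8) and $\Pr(\mathcal E^c)\le1/T$,
$$
\mathbb E\max_{i\in\mathcal A_{T+1}}R_{T,i}\ge c(\alpha)\sqrt T-C\Lambda^2-\sqrt{s_1\Lambda}-6 .
$$
Finally, $\sqrt{s_1\Lambda}\le CT^{1/4}\Lambda^{3/4}$. ∎

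### A.5 Proof of Theorem 3

We begin with the upper bound. If $\eta>\frac14$, then $T<128\lambda$ and the bound is trivial. Assume $\eta\le\frac14$, and put $d=\eta/8+\eta^2/2\le\eta/4$.

The function $w$ is convex and satisfies $w'=\min\{1,\eta w+w^2/64\}$. In particular, $w(x_0)\le8$ and $w'\le w/2$ everywhere.

**Lemma 6 (Barrier Step).** *For $x\in\mathbb R$, $|\epsilon|\le\frac12$ and $\rho=w'(x)$,*
$$
-\rho\epsilon+(1-\rho)\,w(x+\epsilon-d)\le w(x).
$$

*Proof.* Write $w=w(x)$. If $\rho=1$, then $w\ge2$ and the claim is immediate. Otherwise $w\le8$, and we set $\theta=\eta+w/16\le\frac34$.

For $|\xi-x|\le1$, we have $w(\xi)\le e^{1/2}w\le2w$. Hence $w''(\xi)\le\theta w'(\xi)$ for $\xi\ne x_0$. This implies $w'(\xi)\le\rho e^\theta$, and so
$$
w''(\xi)\le\rho\,\theta e^\theta\le\rho\,(\eta e^\eta+w/4).
$$
The last step uses that $te^t$ has derivative at most $4$ on $[0,\frac34]$.

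Let $\delta=\epsilon-d$. Then $|\delta|\le1$, and
$$
\frac{\delta^2}2\eta e^\eta\le\frac\eta8(1+2d)^2e^\eta\le\frac\eta8e^{2\eta}\le d .
$$
Taylor's theorem gives $w(x+\delta)\le w+\rho(\epsilon+w/8)$. The left side of the claim is therefore at most $w-\rho w+\rho^2/2+\rho w/8$. This is at most $w$, since $\rho\le w/2$. ∎

At the start of round $t\le T$, define
$$
W_t=Y+\min_\beta\Big\{\beta+\frac1b\sum_{i\in\mathcal A}w(y_i-\beta)\Big\}.
$$
Since $|\mathcal A|>b$, the threshold $B$ of Algorithm 2 exists and attains the minimum. Write $x_i=y_i-B$. For $t<T$, choosing $\beta=B+d$ in the next state gives
$$
W_{t+1}\le X_t:=Y^++B+d+\frac1b\sum_{i\in\mathcal A\setminus\mathcal S}w(x_i+\epsilon_i-d).
$$
Conditionally on the past and $\ell_t$, Lemma 6 gives $\mathbb EX_t\le W_t+d$. Moreover,
$$
X_t-\mathbb EX_t=\frac1b\sum_{i:\,\rho_i<1}\big(\rho_i-\mathbf 1\{i\in\mathcal S\}\big)\big(\epsilon_i+w(x_i+\epsilon_i-d)\big).
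$$
The second factor lies in $[-\frac12,9]$, and the probabilities and the indicators each sum to at most $b$. The difference is therefore at most $10$ in absolute value. Doob's maximal inequality for the resulting martingale yields
$$
\mathbb E\max_{t\le T}W_t\le W_1+Td+20\sqrt T.\tag{10}
$$

A point that survives round $t$ has $\rho_i<1$ in that round. It then has $x_i<0$, so $R_{t-1,i}\le Y+B\le W_t$. The regret to a point changes by at most $1$ per round and is constant after it is labeled. Also $W_1\ge0$, because some point survives round $1$. Hence $\max_{t,i}R_{t,i}\le\max_tW_t+2$.

To bound $W_1$, choose $\beta$ with $e^{\eta\beta}=1+64H\eta^2$. The defining formula for $w$ has derivative $1/H+1/(64H^2\eta^2)$ at $-\beta$. This is less than $1$, since $H>T\ge128$ and $H\eta^2\ge8$. So $-\beta<x_0$, and
$$
W_1\le\frac{1+\ln(1+64H\eta^2)}\eta\le\frac{\lambda+\ln(513\lambda)}\eta .
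$$
The right side of (10) is thus at most $\sqrt{T\lambda/2}+4\lambda+C\sqrt T$, which proves the upper bound.

For the lower bounds, taking $C_0$ large makes the errors in Theorem 2 at most any prescribed constant multiple of $\sqrt T$, at both horizons $T$ and $\lfloor T/2\rfloor$. The first estimate for $\mathrm{Val}^*$ follows from $\mathrm{Val}^*\ge\mathrm{Val}$ and Lemma 5(d).

For the second, note that $\mathrm{Val}^*$ is at least the value of $\mathrm{Val}$ at horizon $\lfloor T/2\rfloor$. The labeled fraction there is at most $\alpha/2$, and Lemma 5(d) gives $c(\alpha/2)\ge\sqrt{\ln(e/\alpha)}/C$. ∎

### A.6 Proof of Proposition 4

Let $\eta_0=\sqrt{(\ln T)/T}$.

Suppose $\eta\ge\eta_0$. Split the points into two halves. Give them losses $(1,0)$ in odd rounds and $(0,1)$ in even rounds, so that every survivor has total loss $T/2$. The fraction $f$ of the pool in the first half stays in $[\frac13,\frac23]$ and changes by at most $1/T$ per round.

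In an odd round all weights are equal, and the expected loss is $f$. In the next round, the conditional expected loss is
$$
1-\frac{f^+e^{-\eta}}{f^+e^{-\eta}+1-f^+}\ge1-f^++\frac29(1-e^{-\eta}).
$$
The expected regret is therefore at least $\frac T9(1-e^{-\eta_0})-\frac12\ge\sqrt{T\ln T}/C$.

Suppose instead that $\eta<\eta_0$, and let $k=\lfloor\frac14\sqrt{T\ln T}\rfloor$. All losses are $0$ until the last $k$ rounds. In those rounds, point $1$ has loss $0$ and all others have loss $1$.

Point $1$ is selected before the last $k$ rounds with probability at most $\frac14$. It is selected during them with probability at most $ke^{\eta k}/(3T)\le kT^{-3/4}=o(1)$. If it is never selected, the regret is $k$. Otherwise the regret is at least $-1$. For large $T$, the expected regret is at least $k/2-1$. ∎

## B Discussion of Limitations & Future Work

Theorem 2 gives the exact asymptotic constant for $\mathrm{Val}$. For $\mathrm{Val}^*$, we obtain the rate for every $\alpha$, but the leading constant only as $\alpha\to0$. Its constant at a fixed labeled fraction remains open.

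Our lower bound uses an adversary that reacts to earlier selections and losses. We do not know whether an oblivious adversary can force the same constant, and we do not claim that a particular training procedure produces these losses.

Our guarantees are worst-case bounds against fixed points, and both algorithms use the horizon $T$. They do not replace the variation-dependent bounds of [1] for changing comparators. We have run no experiments, and the lower-order terms may dominate when there are few acquisition rounds.
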